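\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Fb}{\bar F}
\newcommand{\ind}{\mathbf{1}}

\title{How much wisdom of crowds\\ monotone social influence can guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under weighted averaging, a few prominent individuals can destroy the wisdom of a crowd. We ask whether another way of responding to others protects it in every strongly connected weighted network. We consider all deterministic monotone rules in which an individual perceives its neighbors through the weighted distribution of their states. Unlimited memory, arbitrary messages and dependence on accuracy are allowed. For $n$ independent symmetric errors with a regular tail and a fixed finite set of variances, we prove that the smallest mean square error such a rule can guarantee is of order $1/\int_0^{q_n}h^3$, where $h$ is the hazard rate of the errors and $q_n$ is their upper $1/n$ quantile. Hence wisdom in all networks is possible if and only if $h$ is not cube-integrable. A Gaussian crowd is worth order $\log^2 n$ independent estimates, and a crowd with Student errors is worth a bounded number. In one explicit network, every such rule that reaches consensus undermines the wisdom of a large crowd. A polylogarithmic barrier persists for Gaussian errors under Zipf weights of exponent above one. A constant barrier holds for two-valued estimates in a network where everyone listens equally to two others. Private randomization removes the barrier: if more accurate individuals hold out more often, then in every network each individual's error is at most the expected optimal error of the group visited by a random walk from the worst starting point, plus a vanishing term independent of the network and its size.
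\end{abstract}

\section{Introduction}\label{S1}

\paragraph*{Problem description and motivation}
The average of $n$ independent unbiased estimates of comparable accuracy has mean square error of order $1/n$. Experiments show that discussion can make a group worse \cite{Lorenz} or better \cite{Becker}. Tian, Wang and Bullo \cite{TWB} explain both outcomes by the allocation of social power. In the French--DeGroot (FD) model, social power is proportional to network centrality divided by susceptibility. The Parent\'e and Anderson-Parent\'e (PAP) hypothesis says that accurate individuals resist influence more. Its quantitative forms improve the wisdom when all centralities are equal, but can fail otherwise.

Individuals rarely know their centralities. One would therefore like a way of behaving that works whatever the network is. Is the failure of the FD model caused by its linearity, its lack of memory, or its one-number messages? If these restrictions are lifted, how much wisdom can be guaranteed?

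We answer these questions for deterministic rules that keep two features of averaging. First, a neighbor matters through its state and its influence weight, and the weights of neighbors in the same state add up. Second, influence is monotone: moving weight toward higher states never lowers the listener's state.

\paragraph*{Literature review}
Golub and Jackson \cite{GJ} proved that FD consensus converges to the truth in growing networks exactly when the largest centrality vanishes; finite horizons are treated in \cite{BFF}. Following the finite-group analysis of \cite{TWB}, optimal susceptibilities have been obtained by best responses to the true variance \cite{CFP}. For the Friedkin--Johnsen (FJ) model, susceptibilities minimizing the collective bias have been constructed from the network \cite{TSFWJ}. Among nonlinear models, Mei et al.\ \cite{Mei} study weighted medians, and Cerreia-Vioglio, Corrao and Lanzani \cite{CCL} give sufficient conditions for wisdom with monotone aggregators. Widely observed ``royal families'' obstruct learning with discrete actions \cite{BG,MST}. For a binary state, randomized actions and inertia yield learning in large strongly connected networks \cite{ABM}. To our knowledge, the best accuracy achievable by the whole class of monotone rules has not been determined.

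In distributed computing, deterministic anonymous broadcast algorithms cannot compute averages for all inputs \cite{HT}. Averaging becomes possible with random auxiliary messages \cite{CL} or with identifiers \cite{LSY}. The impossibility proofs, which descend from \cite{Angluin}, use repeated input values. They do not apply to continuous random estimates, which are almost surely distinct and can serve as identifiers.

Our comparison lemma is an ordered version of these symmetry arguments and uses the notion of probabilistic simulation \cite{JL}. We combine it with Le Cam's two-point method \cite{Tsy}. The Fisher information of records \cite{HN} and the link between information and hazard rates \cite{EJ} are classical subjects. The new steps are to show that monotonicity confines a crowd to the information in its records, and to attain that information under arbitrary unknown weights.

\paragraph*{Contributions}
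Suppose that the errors are symmetric with a regular tail (Assumption~\ref{A}) and that their variances lie in a fixed finite set. Let $J_n=\int_0^{q_n}h^3$.

First, we construct one weighted network in which, under every deterministic monotone rule, every individual has worst-case mean square error at least $c/J_n$ at all times (Theorem~\ref{T1}). Since $J_n$ is at most polylogarithmic, no dependence of behavior on accuracy within this class prevents consensus from undermining the wisdom. We also prove a lower bound $c/\log^9n$ for Gaussian errors under Zipf weights of exponent above one, and a constant lower bound for two-valued estimates in an equal-neighbor network (Theorem~\ref{T2}).

Second, we construct a monotone rule that reaches consensus with error at most $K/J_n$ in every strongly connected network (Theorem~\ref{T3}). It uses $n$ and the error law but nothing about the network. Thus $1/J_n$ is the exact order, and wisdom in all networks is possible precisely when $\int_0^\infty h^3=\infty$. For tails $\exp(-|x|^p)$, the threshold is $p=2/3$.

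Third, we show that determinism is essential. For an FJ dynamics in which accuracy sets the probability of holding out, we prove a finite-horizon bound with no explicit dependence on $n$ (Theorem~\ref{T4}). With a polynomial slowdown, this dynamics nearly matches the worst-individual error of any averaging schedule designed with full knowledge of the network (Corollary~\ref{C2}).

\paragraph*{Paper organization}
Section~\ref{S2} sets up the model. Sections~\ref{S3} and~\ref{S4} prove the lower and upper bounds. Section~\ref{S5} treats randomization, and Section~\ref{S6} concludes. The lemmas are proved in the appendices.

\paragraph*{Notation}
A network is an irreducible, row-stochastic $n\times n$ matrix $C$ with zero diagonal, where $C_{ij}$ is the weight that $i$ accords to $j$. We put $W=(I_n+C)/2$. The point mass at $s$ is $\delta_s$, total variation distance is $d_{\rm TV}$, and $\|X\|=(\E X^2)^{1/2}$. For weights $w_j$ and values $u_j$, we write $w\{u>\theta\}=\sum_jw_j\ind\{u_j>\theta\}$. The letters $c$ and $K$ denote positive constants that may change from line to line. They never depend on $n$, the time or the rule.

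\section{Mathematical formulation of monotone social influence}\label{S2}

\subsection{The crowd before social influence}
There are $n\ge3$ individuals and an unknown truth $\mu\in\R$. The initial estimates are
\[
y_i(0)=\mu+\sigma_i\xi_i ,
\]
where the $\xi_i$ are independent with density $f$ and unit variance. We choose units so that $\max_i\sigma_i=1$. Let $\sigma_{\min}=\min_i\sigma_i>0$, and let $m$ be the number of distinct $\sigma_i$. Constants may depend on $f$, $m$ and $\sigma_{\min}$. Define
\[
\Fb(x)=\Prob[\xi_i>x],\qquad H=-\log\Fb,\qquad h=H'=f/\Fb .
\]

\begin{assumption}[Symmetric errors with a regular tail]\label{A}
The density $f$ is even, positive and locally absolutely continuous, and $|f'|/f\le Kh$ almost everywhere on $[0,\infty)$. The hazard rate $h$ is regularly varying: for some $\omega\in\R$, $h(rx)/h(x)\to r^\omega$ as $x\to\infty$, for every $r>0$.
\end{assumption}

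After rescaling, this covers Gaussian, Laplace and logistic errors, Student errors with finite variance, and $f\propto\exp(-(1+x^2)^{p/2})$ for every $p>0$. Put $q_n=H^{-1}(\log n)$, $a_l=H^{-1}(l)$ and $\lambda=h\circ H^{-1}$, and define
\begin{equation}\label{eJ}
J_n=\int_0^{q_n}h(x)^3\,dx=\int_{\log2}^{\log n}\lambda(u)^2\,du .
\end{equation}

We use two standard facts \cite[Section 1.5]{BGT}. If $\omega>-1$, then $H$, $H^{-1}$ and $\lambda$ are regularly varying. If $\phi$ is regularly varying with index $\beta$ and $\epsilon>0$, then Potter's bounds
\[
\tfrac12(x'/x)^{\beta-\epsilon}\le\phi(x')/\phi(x)\le2(x'/x)^{\beta+\epsilon}
\]
hold for all $x'\ge x$ once $x$ is large. In particular, $J_n$ is bounded if $\omega<-1/3$, and is always at most a power of $\log n$ for large $n$.

\subsection{Monotone rules}
Let $(\mathcal S,\preceq)$ be a partially ordered set. For finitely supported probability measures on $\mathcal S$, write $\nu\preceq\nu'$ if they have a coupling supported on $\{(s,s'):s\preceq s'\}$. On $\R$ this is first-order stochastic dominance.

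\begin{definition}[Monotone rule]\label{D1}
A monotone rule consists of a partially ordered state space and deterministic maps $\iota,\Phi_k,g_k$ that generate states and estimates by
\[
s_i(0)=\iota(y_i(0),\sigma_i),\qquad
s_i(k+1)=\Phi_k\Big(s_i(k),\sum_jC_{ij}\delta_{s_j(k)}\Big),\qquad
y_i(k)=g_k(s_i(k)).
\]
The map $\iota$ is nondecreasing in its first argument, each $\Phi_k$ is nondecreasing in both arguments, and each $g_k$ is nondecreasing. The estimates are Borel functions of $y(0)$. The maps may depend on $n$ and $f$.
\end{definition}

\begin{remark}[Scope of the model]\label{R1}
\leavevmode
\begin{enumerate}
\item A state may contain the individual's entire history, ordered coordinatewise. It may also contain $\sigma_i$, with states of different variances declared incomparable. Neighbors observe the whole state.
\item The class contains the FD and FJ models with susceptibilities depending arbitrarily on time and on one's own accuracy. It contains synchronous weighted medians, trimmed means, maxima and minima, reweighting of neighbors by their accuracies, and the updates $y_i+\sum_jC_{ij}\phi(y_j-y_i)$ with $\phi$ nondecreasing and $1$-Lipschitz.
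\item It excludes bounded-confidence models, private randomization, and rules that use identities or one's own centrality. An individual also cannot replace unequal influence weights by equal ones.
\item Without monotonicity there is no barrier. Individuals could forward the set of all pairs $(y_j(0),\sigma_j)$ they have heard and compute the inverse-variance average.
\end{enumerate}
\end{remark}

Nonlinear rules may be biased, so we replace the variance used in \cite{TWB} by the worst-case mean square error.

\begin{definition}[Error, improving and undermining]
The error of individual $i$ is $\Err_i(k)=\sup_\mu\E[(y_i(k)-\mu)^2]$. We allow $k=\infty$ when $y_i(k)$ converges almost surely for every $\mu$. If all estimates have a common limit, the rule reaches consensus. It then improves the wisdom if $\Err_i(\infty)<n^{-2}\sum_j\sigma_j^2$, and undermines the wisdom if $\Err_i(\infty)>n^{-2}\sum_j\sigma_j^2$.
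\end{definition}

\subsection{A comparison principle}
The next lemma compares different individuals in two different realizations of the crowd.

\begin{lemma}[Comparison of two crowds]\label{L1}
For initial vectors $y,y'\in\R^n$, call a set $\mathcal R$ of pairs of individuals a simulation if every $(i,j)\in\mathcal R$ satisfies $\sigma_i=\sigma_j$ and $y_i\le y'_j$, and rows $i$ and $j$ of $C$ have a coupling supported on $\mathcal R$. For every monotone rule, the following statements hold:
\begin{enumerate}
\item $y_i(k)\le y'_j(k)$ for all $k$ and all pairs $(i,j)$ in a simulation;
\item if $y,y'$ are random and, with probability at least $\pi$, some simulation contains $(i,i)$, then for all $\delta>0$ and $k\le\infty$,
\[
\E[(y_i(k)-\delta)^2]+\E[(y_i'(k)+\delta)^2]\ge2\pi\delta^2 .
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{AP1}. We will draw $y$ with truth $\delta$ and $y'$ with truth $-\delta$. The task is to couple them so that the crowd with the higher truth looks lower to every monotone rule.

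\section{The role of prominent individuals in undermining the wisdom}\label{S3}

\subsection{The effect of geometric weights}

\begin{definition}[Panel networks]
Partition the individuals into $M=\max\{m,2\}$ blocks: by variance if $m\ge2$, and into two nearly equal halves if $m=1$. Rank the members of each block $B$ and give them positive weights $w_j$ that sum to one over $B$. Put $C_{ij}=w_j/(M-1)$ if $i$ and $j$ are in different blocks, and $C_{ij}=0$ otherwise. The panel is geometric if the weight of rank $r$ is proportional to $2^{-r}$, and Zipf with exponent $\alpha$ if it is proportional to $r^{-\alpha}$.
\end{definition}

Every panel is strongly connected. Given weights $w$ and a level $b$, say that a sequence $v$ \emph{tail-dominates} a sequence $u$ if
\begin{equation}\label{eTail}
w\{u>\theta\}\le w\{v>\theta\}\quad\text{and}\quad w\{v<-\theta\}\le w\{u<-\theta\}\qquad\text{for all }\theta\ge b .
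\end{equation}
A few prominent individuals control the middle of a weighted distribution, so it suffices to couple the tails.

\begin{lemma}[Reduction to the tails]\label{L2}
Let $f$ be even and positive, $b\ge2$ and $0<\delta\le\sigma_{\min}$. In a panel, suppose that each block has at most $N_0$ leaders who together carry at least half of its weight. Fix an individual $i$, and call everyone other than $i$ and the leaders a follower. For each block $B$, with standard deviation $\sigma_B$, put $t=\delta/\sigma_B$. Suppose that i.i.d.\ sequences $u$ and $v$ indexed by its followers, with densities $f(\cdot-t)$ and $f(\cdot+t)$, can be coupled so that $v$ tail-dominates $u$ with probability at least $1/2$. Then every monotone rule has $\Err_i(k)\ge c\delta^2$ for all $k\le\infty$, where $c$ depends only on $f,b,N_0,M$.
\end{lemma}

\begin{lemma}[Coupling by records]\label{L3}
Under Assumption~\ref{A}, there are $b\ge2$ and $c>0$, depending only on $f$, with the following property. Let $N\le n$, let positive weights satisfy $w_j\ge\sum_{l>j}w_l$ for $1\le j\le N$, and let $0<t\le c/\sqrt{J_n}$. Then i.i.d.\ sequences $u$ and $v$ of length $N$, with densities $f(\cdot-t)$ and $f(\cdot+t)$, can be coupled so that $v$ tail-dominates $u$ with probability at least $1/2$.
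\end{lemma}

These lemmas are proved in Appendices~\ref{AP2} and~\ref{AP3}. The idea of the second is to read the estimates in order of prominence. Moving each upper record one place earlier, and each lower record one place later, hardly changes the law of the sequence. Yet this move outweighs any change in the other entries that leaves the records intact. The records alone cannot resolve shifts much smaller than $J_n^{-1/2}$.

\begin{theorem}[One network defeats all monotone rules]\label{T1}
Under Assumption~\ref{A}, every monotone rule on the geometric panel satisfies
\[
\Err_i(k)\ge\frac{c}{J_n}\qquad\text{for all individuals $i$ and all }k\le\infty .
\]
Consequently, for all $n$ above a threshold depending only on $f,m,\sigma_{\min}$, every monotone rule that reaches consensus on this network undermines the wisdom.
\end{theorem}

\begin{proof}
Let the first member of each block be its only leader. It carries more than half of the weight. The followers, in rank order, satisfy the weight condition of Lemma~\ref{L3}. Take $\delta=c\,\sigma_{\min}/\sqrt{J_n}$ with $c$ small enough for that lemma and for $\delta\le\sigma_{\min}$, which is possible because $J_n\ge J_3>0$. Lemma~\ref{L2} gives the bound. Finally, $n^{-2}\sum_j\sigma_j^2\le1/n$ and $J_n/n\to0$.
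\end{proof}

The network is chosen before the rule. The theorem therefore applies even to a rule designed for this network, and to every way of making behavior depend on accuracy within Definition~\ref{D1}. Shared random numbers do not help either, since Lemma~\ref{L1}(ii) can be averaged over them.

\subsection{The effects of Zipf weights and equal weights}
Geometric weights are very unequal. We next show that strong barriers remain in milder networks.

\begin{lemma}[Coupling under Zipf weights]\label{L4}
Let $f$ be Gaussian, $\alpha>1$ and $N_0\ge1$. There are $b\ge2$ and $c>0$ such that the following holds for all large $n$. Let $N\le n$, and let $\mathcal I\subseteq\{1,\dots,N\}$ omit at most $N_0+1$ indices. For weights $w_j=j^{-\alpha}$ and $0<t\le c(\log n)^{-9/2}$, i.i.d.\ sequences $u$ and $v$ indexed by $\mathcal I$, with densities $f(\cdot-t)$ and $f(\cdot+t)$, can be coupled so that $v$ tail-dominates $u$ with probability at least $1/2$.
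\end{lemma}

The proof is in Appendix~\ref{AP4}.

\begin{theorem}[Barriers in milder networks]\label{T2}
\leavevmode
\begin{enumerate}
\item For Gaussian errors and the Zipf panel with exponent $\alpha>1$, there is $c>0$, depending also on $\alpha$, such that for all large $n$ every monotone rule satisfies $\Err_i(k)\ge c/\log^9n$ for all $i$ and $k\le\infty$.
\item For every even $n\ge4$, there is a network in which everyone accords weight $1/2$ to two others, with the following property. Let $\sigma_i$ depend only on the parity of $i$, and put $\delta^2=\sigma_{\min}^2/8$. Let $\mu\in\{-\delta,\delta\}$, and let the initial estimates be independent, with mean $\mu$ and values $\pm(\sigma_i^2+\delta^2)^{1/2}$, so that their variances are $\sigma_i^2$. Then every monotone rule satisfies
\[
\max_{\mu=\pm\delta}\E[(y_i(k)-\mu)^2]\ge\frac{\sigma_{\min}^2}{216}\qquad\text{for all $i$ and }k\le\infty .
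\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), choose $N_0$ with $\sum_{r\le N_0}r^{-\alpha}\ge\frac12\sum_{r\ge1}r^{-\alpha}$. Let the leaders be the members of rank at most $N_0$. Apply Lemmas~\ref{L4} and~\ref{L2} with $\delta=c\,\sigma_{\min}(\log n)^{-9/2}$.

For (ii), individual $1$ listens to $2$ and $4$, and individual $n$ listens to $1$ and $3$. Every other odd $j$ listens to $2$ and $j+1$, and every other even $j$ listens to $1$ and $j+1$. The network contains the cycle $1,2,\dots,n,1$. Call $1$ and $2$ the leaders. Everyone listens to one leader and one other individual, both of the opposite parity.

Draw $y$ with truth $\delta$ and $y'$ with truth $-\delta$. Each estimate takes each of its two values with probability at least $1/3$. We can thus couple $y$ and $y'$ so that, with probability at least $1/27$, the estimates $y_1,y_2,y_i$ are low and $y_1',y_2'$ are high. On this event, let $\mathcal R$ consist of all pairs $(j,l)$ of equal parity with $y_j\le y_l'$. For such a pair, match the leader heard by $j$ with the other neighbor of $l$, and the other neighbor of $j$ with the leader heard by $l$. Both new pairs belong to $\mathcal R$. Hence $\mathcal R$ is a simulation containing $(i,i)$, and Lemma~\ref{L1}(ii) gives the bound $\delta^2/27$.
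\end{proof}

For comparison, suppose that all variances are equal and $0<\alpha<1$. The largest centrality in the Zipf panel is then $O(n^{\alpha-1})$, so FD consensus has polynomially small error. Once $\alpha>1$, no monotone rule has polynomially small error. In statement (ii) the weights play no role: the result covers every deterministic anonymous monotone response to two neighbors.

\section{The role of extreme estimates in preserving the wisdom}\label{S4}

We now attain the bound of Theorem~\ref{T1} in every network. A prominent individual is unlikely to have an extreme error. We therefore ask at which location the weight of very high estimates balances the weight of very low ones.

Suppose that $J_n\to\infty$, so that $\omega\ge-1/3$. By Potter's bounds, we can fix an integer $l_0\ge1$ and $\beta>0$ such that
\begin{equation}\label{ePotter}
a\,h(a)\ge1,\qquad \tfrac12(x/a)^{-1/2}\le\frac{h(x)}{h(a)}\le2(x/a)^{\beta}\qquad\text{for all }x\ge a\ge a_{l_0}.
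\end{equation}
Let $\mathcal L$ be the set of integers in $[l_0,\frac12\log n]$, and put $h_l=h(a_l)$. For positive weights $w_1,\dots,w_n$ summing to one and $l\in\mathcal L$, define
\begin{equation}\label{eS}
\chi_{jl}(\theta)=\ind\{y_j(0)>\theta+\sigma_ja_l\}-\ind\{y_j(0)<\theta-\sigma_ja_l\},\qquad
S_l=\sum_jw_j\chi_{jl}.
\end{equation}
The tally $S_l$ is a nonincreasing step function going from $1$ to $-1$. Its balance point is
\[
\theta_l=\tfrac12(\theta_l^-+\theta_l^+),\qquad
\theta_l^-=\inf\{\theta:S_l(\theta)\le0\},\qquad\theta_l^+=\sup\{\theta:S_l(\theta)\ge0\}.
\]

\begin{lemma}[Balance points at different levels are weakly correlated]\label{L5}
Under Assumption~\ref{A} with $J_n\to\infty$, there is a constant $K$, independent of the weights, such that
\[
\big|\E[(\theta_l-\mu)(\theta_{l'}-\mu)]\big|\le\frac{K}{h_lh_{l'}(1+|l-l'|)^2}\qquad\text{for all }l,l'\in\mathcal L .
\]
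\end{lemma}

The proof is in Appendix~\ref{AP5}.

\begin{theorem}[One monotone rule works in all networks]\label{T3}
Under Assumption~\ref{A}, there is a monotone rule, depending only on $n$ and $f$, that reaches consensus in every network and satisfies
\[
\Err_i(k)\le\frac{K}{J_n}\qquad\text{for all individuals $i$ and all }n\le k\le\infty .
\]
The constant $K$ depends only on $f$ and $\sigma_{\min}$.
\end{theorem}

\begin{proof}
If the sequence $J_n$ is bounded, or if $n$ is so small that $\mathcal L$ is empty, use $y(k+1)=Wy(k)$. Its error is at most $1\le K/J_n$.

Otherwise, individual $j$ starts with the functions $(\chi_{jl})_{l\in\mathcal L}$. For $n-1$ steps, these functions are averaged with the matrix $W$. Individual $i$ then holds the tallies \eqref{eS} with $w_j=(W^{n-1})_{ij}>0$. At time $n$ it adopts the estimate
\[
y_i(n)=\frac{\sum_{l\in\mathcal L}h_l^2\theta_l}{\sum_{l\in\mathcal L}h_l^2}.
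\]
Afterwards, $y(k+1)=Wy(k)$, which reaches consensus because $W$ is primitive.

Order the functions pointwise. Raising $y_j(0)$ raises $\chi_{jl}$, averaging respects the order of measures, and raising $S_l$ raises $\theta_l^\pm$. The rule is therefore monotone. By Lemma~\ref{L5} and $2h_lh_{l'}\le h_l^2+h_{l'}^2$,
\[
\E[(y_i(n)-\mu)^2]\le\frac{K}{(\sum_lh_l^2)^2}\sum_{l,l'}\frac{h_lh_{l'}}{(1+|l-l'|)^2}\le\frac{K}{\sum_lh_l^2}.
\]
Since $\lambda$ is positive, continuous and regularly varying, $\lambda(u)\le Kh_l$ for $u\in[2l,2l+2]$. These intervals cover $[2l_0,\log n]$ as $l$ ranges over $\mathcal L$. Thus \eqref{eJ} gives $J_n\le K\sum_lh_l^2$. All later estimates and their limit are deterministic convex combinations of the $y_j(n)$, so they obey the same bound.
\end{proof}

Combining Theorems~\ref{T1} and~\ref{T3} gives our main conclusion.

\begin{corollary}[The wisdom that monotone influence can guarantee]\label{C1}
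Suppose that Assumption~\ref{A} holds and that the variances belong to a fixed finite set. Then, up to constant factors,
\[
\inf_{\text{monotone rules}}\ \sup_{\text{networks}}\ \limsup_{k\to\infty}\ \max_i\Err_i(k)\ \asymp\ \Big(\int_0^{q_n}h(x)^3\,dx\Big)^{-1}.
\]
This quantity tends to zero as $n\to\infty$ if and only if $\int_0^\infty h(x)^3\,dx=\infty$.
\end{corollary}

Thus $J_n$ is the order of the number of independent estimates that the crowd is guaranteed to be worth. For $f\propto\exp(-(1+x^2)^{p/2})$, we have $h(x)\asymp x^{p-1}$ at infinity and $q_n\asymp(\log n)^{1/p}$. For Student errors, $h(x)\asymp1/x$. This gives the following orders.
\begin{center}
\begin{tabular}{l|l}
Error law & Order of $J_n$\\ \hline
Gaussian & $\log^2n$\\
Laplace, logistic & $\log n$\\
Tail exponent $p>2/3$ & $(\log n)^{3-2/p}$\\
Tail exponent $p=2/3$ & $\log\log n$\\
Tail exponent $p<2/3$; Student with finite variance & $1$
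\end{tabular}
\end{center}

\section{Improving the wisdom with randomized Friedkin--Johnsen dynamics}\label{S5}

\subsection{Random holdouts and the PAP hypothesis}
In this section the initial estimates need only be independent and unbiased, with accuracies $\tau_i=1/\sigma_i^2\ge1$. For a set $R$ of individuals, write $\tau(R)=\sum_{j\in R}\tau_j$. The best weighted average of their estimates has variance $1/\tau(R)$ \cite{TWB}.

We read the PAP hypothesis as a statement about how often an individual resists completely. The discussion is divided into sessions $s=1,2,\dots$, and we put $\epsilon_s=s^{-1/3}$. At the start of session $s$, each individual $i$ independently becomes a \emph{holdout} with probability $1-e^{-\epsilon_s\tau_i}$. A holdout replaces $y_i$ by $(1-\epsilon_s)y_i+\epsilon_sy_i(0)$ and keeps this value throughout the session. The others perform $s$ synchronous updates $y_i\leftarrow\sum_jW_{ij}y_j$.

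For each outcome of the coins, this is a time-varying FJ dynamics with nonnegative coefficients. Only estimates are communicated, and nobody knows $n$ or any centrality. Let $y^s$ denote the estimates at the end of session $s$, with $y^0=y(0)$. Let $R_{i,s}=\{X_0,\dots,X_s\}$, where $X$ is the Markov chain with transition matrix $W$ started at $i$.

\begin{theorem}[Random holdouts pool everyone within reach]\label{T4}
In every network, for every individual $i$ and all integers $s\ge1$ and $t\ge3s$,
\[
\E[(y_i^t-\mu)^2]\le\max_j\E\Big[\frac1{\tau(R_{j,s})}\Big]+6s^{-1/3}.
\]
\end{theorem}

\begin{proof}
Take $\mu=0$, and put $r_t=\max_j\E[1/\tau(R_{j,t})]+\epsilon_t$. This sequence is nonincreasing and at most $2$. Fix $i$, and run the chain from $i$ for $t$ steps, stopping it at the first holdout of session $t$. This gives
\[
y_i^t=\sum_lp_l\,y_l^{t-1}+\sum_jb_j\,y_j(0),
\]
where $b_j$ is $\epsilon_t$ times the conditional probability of being stopped at the holdout $j$. The coefficients are nonnegative, sum to one, and depend only on the coins of session $t$. Put $B=\sum_jb_j$. Then $B\le\epsilon_t$ and $\E b_j\le\epsilon_t^2\tau_j$. By $1-e^{-x}\ge x/(1+x)$ and Jensen's inequality,
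\begin{equation}\label{eB}
\E B=\epsilon_t\,\E\big[1-e^{-\epsilon_t\tau(R_{i,t})}\big]\ge\epsilon_t^2/r_t\ge\tfrac12t^{-2/3}.
\end{equation}

Let $\kappa_t=\max_{i,j}\E[y_i^ty_j(0)]$ and $v_t=\max_i\E[(y_i^t)^2]$. Both are at most $1$. For $t>s$, the first inequality in \eqref{eB} gives
\[
\E[y_i^ty_j(0)]\le(1-\E B)\kappa_{t-1}+\epsilon_t^2\le(1-\E B)\kappa_{t-1}+(\E B)\,r_s .
\]
Hence $(\kappa_t-r_s)_+\le(1-\frac12t^{-2/3})(\kappa_{t-1}-r_s)_+$. The product of these factors over either $(s,2s]$ or $(2s,3s]$ is at most $\zeta=\exp(-s^{1/3}/5)$. Thus $\kappa_t\le r_s+\zeta$ for all $t\ge2s$.

For $t>2s$, put $Q=r_s+\zeta+\epsilon_s$. Expanding the square conditionally on the coins of session $t$ yields
\begin{align*}
\E[(y_i^t)^2]&\le\E\big[(1-B)^2v_{t-1}+2B(1-B)(r_s+\zeta)+\epsilon_sB\big]\\
&\le\E\big[(1-B)^2v_{t-1}+(1-(1-B)^2)Q\big].
\end{align*}
Therefore $(v_t-Q)_+\le(1-\frac12t^{-2/3})(v_{t-1}-Q)_+$, and $v_t\le Q+\zeta$ for $t\ge3s$. The claim follows from $2\zeta\le4s^{-1/3}$.
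\end{proof}

The chain eventually visits everyone, so the bound tends to the optimal variance $1/\sum_j\tau_j$. In particular, if the variances are not all equal, every individual eventually beats the initial average at the end of each session. This holds also in the networks of Section~\ref{S3}. The reason is that a holdout gains from being reached once and gains nothing from being reached more often.

\subsection{Comparison with a fully informed planner}
An \emph{averaging schedule} makes each $y_i(k+1)$ a convex combination of the values $y_i(l)$ and $(Cy(l))_i$ with $l\le k$. Its coefficients are deterministic, but may depend on $i$, $k$, the whole network and all the variances.

\begin{corollary}[Holdouts compete with every averaging schedule]\label{C2}
Suppose that some averaging schedule gives every individual mean square error at most $v\le1$ at time $T\ge1$. Then, for every $\eta\in(0,1)$, every $i$ and all $t\ge3s$, the holdout dynamics satisfies
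\[
\E[(y_i^t-\mu)^2]\le\frac{v}{1-\eta}+\frac{4T}{\eta vs}+6s^{-1/3}.
\]
\end{corollary}

\begin{proof}
Write the schedule as $y(k)=V(k)y(0)$, and fix a set $R$. Let $e_k(i)$ be the probability that the chain with matrix $C$, started at $i$, is outside $R$ at some time up to $k$. For $l\le k$, we have $e_l\le e_{k+1}$ and $Ce_l\le e_{k+1}$. Induction gives $\sum_{j\notin R}V_{ij}(k)\le e_k(i)$.

If $\tau(R)\le(1-\eta)/v$, the Cauchy--Schwarz inequality gives $\sum_{j\in R}V_{ij}(T)\le\sqrt{v\tau(R)}\le1-\eta/2$. So $e_T(i)\ge\eta/2$ for every $i$, and the chain with matrix $W$ leaves $R$ in expected time at most $4T/\eta$. Each newly visited individual adds at least $1$ to the accuracy of the visited set. The expected time until this accuracy exceeds $(1-\eta)/v$ is therefore at most $4T/(\eta v)$. Markov's inequality gives $\E[1/\tau(R_{j,s})]\le v/(1-\eta)+4T/(\eta vs)$, and Theorem~\ref{T4} applies.
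\end{proof}

Since $3s$ sessions take $O(s^2)$ steps, the planner's error is matched within a factor $1+O(\eta)$ in time polynomial in $T$, $1/v$ and $1/\eta$.

\section{Conclusions}\label{S6}
For symmetric errors with regular tails and finitely many accuracy levels, we determined the order of the best error that deterministic monotone influence can guarantee over all strongly connected weighted networks. Memory, nonlinearity and richer messages raise the guaranteed worth of a Gaussian crowd only to order $\log^2n$. For heavy tails, it remains bounded. The PAP hypothesis cannot overcome this barrier as long as it is implemented by a deterministic monotone rule. It does overcome it when accuracy governs the probability of holding out.

Several questions remain. We have not determined the leading constant in Corollary~\ref{C1} or the correct logarithmic exponent for Zipf panels. For equal-neighbor networks, our lower bound covers two-valued estimates, and the Gaussian case is open. Our lower bounds also do not cover bounded-confidence dynamics, which are not monotone.

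\appendix

\section{Proof of Lemma~\ref{L1}}\label{AP1}
We show by induction that $s_i(k)\preceq s'_j(k)$ for all $(i,j)\in\mathcal R$. For $k=0$, this follows from the monotonicity of $\iota$. Suppose it holds at time $k$. A coupling of rows $i$ and $j$ supported on $\mathcal R$ then shows that
\[
\sum_lC_{il}\delta_{s_l(k)}\preceq\sum_lC_{jl}\delta_{s'_l(k)}.
\]
Monotonicity of $\Phi_k$ completes the induction, and monotonicity of $g_k$ gives (i). The inequality passes to limits. For (ii), note that $x\le x'$ implies $(x-\delta)^2+(x'+\delta)^2\ge\frac12(x'-x+2\delta)^2\ge2\delta^2$. \qed

\section{Proof of Lemma~\ref{L2}}\label{AP2}
Use the given couplings independently across blocks. Extend $u$ and $v$ to the leaders and to $i$ by independent draws from $f(\cdot-t)$ and $f(\cdot+t)$. Set $y=\sigma_Bu$ and $y'=\sigma_Bv$ on block $B$. These are initial vectors with truths $\delta$ and $-\delta$.

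Consider the event on which the following conditions hold:
\begin{itemize}
\item the followers in every block satisfy \eqref{eTail};
\item every leader $j$ has $u_j\le-b$ and $v_j\ge b$;
\item if $i$ is not a leader, then $u_i\in[-b,0]$ and $v_i\in[0,b]$.
\end{itemize}
Since $t\le1$ and $b\ge2$, its probability is at least
\[
\pi=2^{-M}\Fb(b+1)^{2MN_0}(\Fb(1)-\Fb(2))^2 .
\]
On this event, every full block satisfies $w\{u>\theta\}\le w\{v>\theta\}$ for all $\theta\in\R$. For $\theta\ge b$, this follows from the first part of \eqref{eTail}. For $\theta<-b$, it follows from the second part by taking limits and complements. For $-b\le\theta<b$, the leaders ensure $w\{u>\theta\}\le\frac12\le w\{v>\theta\}$.

The quantile coupling therefore couples the weights of each block with themselves, using only pairs $(j,l)$ with $y_j\le y'_l$. Let $\mathcal R$ be the set of all pairs $(j,l)$ in a common block with $y_j\le y_l'$. Two rows of $C$ from the same block are the same mixture of block weights, so they have a coupling supported on $\mathcal R$. Thus $\mathcal R$ is a simulation containing $(i,i)$. Lemma~\ref{L1}(ii) gives $\Err_i(k)\ge\pi\delta^2$. \qed

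\section{Proof of Lemma~\ref{L3}}\label{AP3}
By dominated convergence, we can choose $b\ge2$ such that
\begin{equation}\label{eb}
2\Fb(b-1)\le\tfrac12,\qquad 4\Fb(b)+2\sum_{j\ge1}\min\{2\Fb(b),12/j^2\}\le\tfrac16 .
\end{equation}
For $z\in\R^N$, let $I_j$ be the smallest interval containing $[-b,b]$ and $z_1,\dots,z_{j-1}$. Call $j$ an upper record if $z_j$ lies above $I_j$, and a lower record if it lies below. Put $\rho_j(z)=z_j$ at records and $\rho_j(z)=0$ otherwise. Then $I_j$ is determined by $\rho_1,\dots,\rho_{j-1}$. Let $\Pi_t$ be the law of $\rho(z)$ when the $z_j$ are i.i.d.\ with density $f(\cdot-t)$.

\emph{Step 1: the records carry little information.} Let $|t|\le1$, $\psi=-f'/f$ and $\psi_j=\psi(z_j-t)$. A record is the maximum or the minimum of $z_1,\dots,z_j$. Since $\psi^2f$ is even,
\begin{align*}
\sum_j\E[\psi_j^2;\ j\text{ is a record}]
&\le2\int_\R\psi^2f\sum_{j\le n}(1-\Fb)^{j-1}
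\le4\int_0^\infty\psi^2f\min\{n,1/\Fb\}\\
&\le KJ_n+K\int_0^\infty\lambda(\log n+u)^2e^{-u}\,du\le KJ_n .
\end{align*}
For the last inequality, $\lambda$ is bounded if $\omega<0$. If $\omega\ge0$, Potter's bounds give
\[
\lambda(\log n+u)^2\le K(1+u)^K\min_{[\log(2n/3),\,\log n]}\lambda^2\le K(1+u)^KJ_n .
\]
In particular, $f'$ is integrable and $\E\psi_j=0$.

Put $D_j=\E[\psi_j\mid\rho_1,\dots,\rho_j]$. These are martingale differences. The later entries of $\rho$ are functions of $\rho_1,\dots,\rho_j$ and $z_{j+1},\dots,z_N$, so $D_j=\E[\psi_j\mid\rho]$. Condition on $\rho_1,\dots,\rho_{j-1}$, and let $p\le1/2$ be the conditional probability that $j$ is a record. At a record, $D_j=\psi_j$. Otherwise, $D_j=-\E[\psi_j;\text{ record}]/(1-p)$. By the Cauchy--Schwarz inequality, the second case contributes at most $\frac p{1-p}\E[\psi_j^2;\text{ record}]$ to the conditional second moment. Hence $\|\sum_jD_j\|^2\le KJ_n$.

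For every Borel set $A$, the function $t\mapsto\Pi_t(A)$ is absolutely continuous, with derivative
\[
\E\Big[\ind\{\rho\in A\}\sum_j\psi_j\Big]=\E\Big[\ind\{\rho\in A\}\sum_jD_j\Big].
\]
It follows that $d_{\rm TV}(\Pi_{\pm t},\Pi_0)\le Kt\sqrt{J_n}\le1/6$ for $0<t\le c/\sqrt{J_n}$, if $c$ is small.

\emph{Step 2: shifting the records.} Let $z$ be i.i.d.\ with density $f$. Let $G$ be the set on which neither $1$ nor $N$ is a record, and on which $z_{j+1},z_{j+2}\in I_j$ for every record $j$, whenever these indices exist. Suppose that $z_j$ and $z_{j+r}$ both lie outside $I_j$, where $r\in\{1,2\}$. Then each is among the two largest or two smallest of the $j+1$ variables $z_1,\dots,z_j,z_{j+r}$. This event has probability at most $\min\{2\Fb(b),12/j^2\}$. By \eqref{eb}, $\Prob[G]\ge5/6$.

For $z\in G$, define $\Psi z$ by exchanging each upper record with its predecessor and each lower record with its successor. Records are at least three places apart, so these exchanges are disjoint. The entry exchanged with a record $j$ belongs to $I_j$, and for an upper record $I_j=I_{j-1}$. Consequently, $\Psi z$ has exactly the same record values as $z$, with upper records one place earlier and lower records one place later.

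Partition $G$ according to the positions of its upper and lower records. On each piece, $\Psi$ is a fixed permutation of coordinates, and different pieces have disjoint images. Therefore $\Prob[z\in G,\Psi z\in A]\le\Prob[z\in A]$ for every Borel set $A$. We can thus construct $z'$, with the same law as $z$, such that $z'=\Psi z$ on $G$.

\emph{Step 3: the coupling.} By Step 1 and conditional sampling given the records, construct $u$ and $v$ with the required laws so that each of $\rho(u)=\rho(z)$ and $\rho(v)=\rho(z')$ fails with probability at most $1/6$. With probability at least $1/2$, both equalities hold and $z\in G$.

On this event, let $\theta\ge b$. The first index $j$ with $u_j>\theta$, if there is one, is an upper record. Hence $v_{j-1}=u_j$, and
\[
w\{u>\theta\}\le\sum_{l\ge j}w_l\le w_{j-1}\le w\{v>\theta\}.
\]
Likewise, the first $j$ with $v_j<-\theta$ is a lower record of $v$. Hence $u_{j-1}=v_j$, and $w\{v<-\theta\}\le w_{j-1}\le w\{u<-\theta\}$. \qed

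\section{Proof of Lemma~\ref{L4}}\label{AP4}
Let $L=\log n$ and $\Lambda=AL^2$, and suppose $t\le A^{-2}L^{-9/2}$. Put $b=a_{l_0}$. In this appendix, $A$ and the integer $l_0$ are large constants chosen at the end; the constants $c$ and $K$ in the estimates below do not depend on them. Let $l_1$ be the least integer $l\ge l_0$ with $\Lambda e^l>N$. For large $n$, we have $l_1\le L$. Also $2\le a_l\le\sqrt{2l}$ and $ta_l\le1$ for $l_0\le l\le l_1$.

\emph{Step 1: reflection.} Draw $u$ with its required law. Independently for each $j$, put $v_j=-u_j$ with probability $(1-e^{-2tu_j})_+$, and $v_j=u_j$ otherwise. Since $f(x+t)=e^{-2tx}f(x-t)$, the sequence $v$ has its required law. The probability that $j$ is reflected and $u_j>a_l$ equals
\[
\Fb(a_l-t)-\Fb(a_l+t)\le Kta_le^{-l}.
\]
Let $D_l$ be the sum of $1/j$ over such indices. Then $\E D_l\le KtL^{3/2}e^{-l}$. By Markov's inequality, except with probability $Kt\Lambda L^{5/2}\le K/A$,
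\begin{equation}\label{eD}
D_l\le(\Lambda e^l)^{-1}\qquad\text{for all }l_0\le l\le l_1 .
\end{equation}
Since $\alpha>1$, the total weight of the reflected indices with $u_j>a_l$ is then at most $D_l^\alpha\le(\Lambda e^l)^{-\alpha}$. For $l=l_1$ there are no such indices, because $D_{l_1}<1/N$.

\emph{Step 2: compensation.} For $l=l_0,\dots,l_1-1$ in turn, choose an independent uniform index $j_l$ in $\mathcal I_l=\mathcal I\cap[1,\Lambda e^l]$. Replace $v_{j_l}$ by an independent draw from $f(\cdot+t)$ conditioned to exceed $a_{l+1}$. Replace $u_{j_l}$ by an independent draw from $f(\cdot-t)$ conditioned to be below $-a_{l+1}$. Call the final sequences $v^+$ and $u^-$.

One such replacement, applied to a sequence with the law of $v$, produces a law with relative density $Z/\E Z$. Here $Z$ counts the entries in $\mathcal I_l$ that exceed $a_{l+1}$. It is binomial with mean at least $c\Lambda$, so the change in total variation is at most $K/\sqrt\Lambda$. Markov kernels do not increase total variation. Hence the law of $v^+$ is within $KL/\sqrt\Lambda=K/\sqrt A$ of the law of $v$. The same holds for $u^-$ and $u$.

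Except with probability $Ke^{-l_0}$, the original entries satisfy $|u_{j_l}|=|v_{j_l}|\le a_l$ for all these $l$. In that case, $v^+\ge v$ and $u^-\le u$. Moreover, $v^+_{j_l}>a_{l+1}$ and $u^-_{j_l}<-a_{l+1}$, even if an index was chosen more than once. If \eqref{eD} also holds, then for $\theta\in[a_l,a_{l+1}]$ with $l_0\le l<l_1$,
\[
w\{v^+>\theta\}\ge w\{v>\theta\}+(\Lambda e^l)^{-\alpha}\ge w\{u>\theta\}\ge w\{u^->\theta\}.
\]
For $\theta\ge a_{l_1}$, no entry above $\theta$ was reflected, so the same conclusion holds. The argument for the lower tail is symmetric. Thus $v^+$ tail-dominates $u^-$.

Finally, maximally couple $u^-$ and $v^+$ with sequences having exactly the required laws. The total failure probability is at most $K(A^{-1/2}+e^{-l_0})$. This is at most $1/2$ when $A$ and $l_0$ are large. \qed

\section{Proof of Lemma~\ref{L5}}\label{AP5}
By translation, take $\mu=0$. We have $\theta_l^-\le\theta_l^+$ and $\theta_l^+(-\xi)=-\theta_l^-(\xi)$. Put $U_l=\max\{|\theta_l^-|,|\theta_l^+|\}=\max\{-\theta_l^-,\theta_l^+\}$.

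\emph{Step 1: moments.} Fix $t\ge0$, and let $Z=\{j:\chi_{jl}(t)\ne0\}$. Since $\sigma_j\le1$,
\[
\Prob[\chi_{jl}(t)=1]\le\Fb(a_l+t),\qquad\Prob[\chi_{jl}(t)=-1]\ge\Fb(a_l-t)\ge\Fb(a_l).
\]
Given $Z$, each of its members has $\chi_{jl}(t)=1$ with probability at most $\Fb(a_l+t)/\Fb(a_l)$. If $\theta_l^+>t$, then $S_l(t)\ge0$, so these members carry at least half of the weight of $Z$. Markov's inequality on $\{Z\ne\emptyset\}$ gives
\[
\Prob[\theta_l^+>t]\le2\,\frac{\Fb(a_l+t)}{\Fb(a_l)}+(1-e^{-l})^{n-1}\Fb(t-a_l),
\]
where the second term bounds $\Prob[Z=\emptyset]$. With $u=h_lt$, the bounds \eqref{ePotter} yield
\[
H(a_l+t)-H(a_l)\ge a_lh_l\big(\sqrt{1+t/a_l}-1\big)\ge\sqrt{1+u}-1 .
\]
In particular, $\xi_1$ has moments of all orders. Since $l\le\frac12\log n$, we have $(1-e^{-l})^{n-1}\le e^{-\sqrt n/2}$, whereas $a_l$ and $h_l$ are at most $K(\log n)^K$. Integrating the tail bound and using symmetry, we obtain
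\begin{equation}\label{eMom}
\E[(h_lU_l)^r]\le K_r\qquad\text{for every }r\ge1,
\end{equation}
uniformly in $l$, $n$ and the weights. This proves the lemma for $l=l'$.

\emph{Step 2: localization.} Let $d=l'-l\ge1$. Define $a_l<x<x'<a_{l'}$ by $H(x)=l+d/3$ and $H(x')=l'-d/3$. Put $u=h_l(x-a_l)$ and $u'=h_{l'}(a_{l'}-x')$. Integrating \eqref{ePotter} gives
\[
d/3\le2u(1+u)^\beta,\qquad d/3\le4u' .
\]
Hence $u,u'\ge c\,d^{1/(\beta+1)}$.

Let $\varrho=\sigma_{\min}(x-a_l)$, and let $X$ be the average of $\theta_l^-$ and $\theta_l^+$ after each is clipped to $[-\varrho,\varrho]$. Define $X'$ in the same way from $\theta_{l'}^\pm$, using $\varrho'=\sigma_{\min}(a_{l'}-x')$. Then $|X|\le U_l$ and $|\theta_l-X|\le U_l\ind\{U_l>\varrho\}$, and similarly for $X'$. By \eqref{eMom} with $r$ large,
\begin{equation}\label{eClip}
\|\theta_l-X\|\le\frac{K}{h_ld^2},\qquad\|\theta_{l'}-X'\|\le\frac{K}{h_{l'}d^2}.
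\end{equation}

The variable $X$ is determined by $S_l$ on $(-\varrho,\varrho)$. There, all thresholds $\pm a_l+\theta/\sigma_j$ lie in $(-x,x)$. Thus $X$ depends only on the signs of the $\xi_j$ and the truncated magnitudes $\min\{|\xi_j|,x\}$. Similarly, $X'$ depends only on the variables $\xi_j\ind\{|\xi_j|>x'\}$. Both are odd functions of $\xi$.

\emph{Step 3: decorrelation.} Condition on all magnitudes $|\xi_j|$. The signs $e_j$ are independent and uniform. Expand
\[
X=\sum_{T\subseteq\{1,\dots,n\}}\widehat X_T\prod_{j\in T}e_j ,
\]
and similarly $X'$. The coefficients $\widehat X_T$ depend only on the truncated magnitudes, and $\widehat X_\emptyset=0$ by oddness. The coefficient $\widehat X'_T$ vanishes unless $T\subseteq Z'=\{j:|\xi_j|>x'\}$. Given only the truncated magnitudes, a nonempty set $T$ is contained in $Z'$ with probability at most $\Fb(x')/\Fb(x)=e^{-d/3}$. Parseval's identity and the Cauchy--Schwarz inequality now give
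\[
|\E[XX']|\le\Big(\E\sum_T\widehat X_T^2\,\ind\{T\subseteq Z'\}\Big)^{1/2}\|X'\|\le e^{-d/6}\|X\|\,\|X'\|\le\frac{Ke^{-d/6}}{h_lh_{l'}}.
\]
Together with \eqref{eMom} and \eqref{eClip}, this proves $|\E[\theta_l\theta_{l'}]|\le K/(h_lh_{l'}d^2)$. \qed

\end{document}
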